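# Stackelberg Q-Learning Without Forced Exploration: A Record-Value Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sahabandu et al. modeled the contest between an Advanced Persistent Threat (APT) and Dynamic Information Flow Tracking (DIFT) as a zero-sum Stackelberg semi-Markov game. In their Q-learning algorithm, both players act greedily on one shared table, and a scalar $\rho^t$ estimates the payoff per unit time. We ask whether any update of this scalar can replace exploration. We show that one can, in every finite zero-sum semi-Markov game with bounded rewards and bounded, uniformly positive sojourn times that satisfies a connectivity condition. The condition covers all DIFT games with positive false-negative rates, including those on graphs with cycles. The update is $\rho^t=\theta+\log(H_t/L_t)$, where $H_t$ and $-L_t$ are the highest and lowest table entries so far, rounded outward to nonzero integers, and $\theta$ is drawn once at random. In self-play, with the attacker breaking ties uniformly, $\rho^t$ converges almost surely to the value. The defender policies stored at record highs converge to the set of Stackelberg policies. We also show that if an estimate converges to a wrong number outside a finite set, the table diverges in the direction of the true value. Finally, no update that learns the value in all these games can keep the table bounded in all of them. The results are asymptotic.**

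***Index Terms*—Zero-sum semi-Markov games, Limiting average payoff, Q-learning, Self-play, Exploration, Dynamic Information Flow Tracking**

## I. Introduction

A DIFT defender follows suspicious information flows through a computer system and decides where to analyze them. Each analysis takes time, consumes resources, and may miss the attack. Sahabandu et al. [1] expressed these trade-offs as a semi-Markov game in which the defender commits to a mixed policy and the APT answers with a pure best response. Since the false-negative rates are unknown, they proposed to learn the equilibrium by Q-learning.

Their algorithm has no exploration step. At each epoch the defender plays a maximin policy of the current table, and the attacker plays a best response. For one decision maker, greedy play can be made to explore by keeping the table optimistic. That remedy is unavailable in a zero-sum game, because a table that is optimistic for one player is pessimistic for the other. The algorithm does have one more variable, the estimate $\rho^t$ of the payoff rate. This suggests the following question.

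*Can greedy self-play on a single table be made to solve the game by changing only the update of $\rho^t$?*

We answer it affirmatively, using three observations.

1) If $\rho^t$ converges and the table stays bounded, the limit is the value of a subgame. There are finitely many such values.
2) The table can rise far above its previous maximum only if the defender can guarantee about $\rho^t$. The policies in force at the record highs provide this guarantee. Record lows do the same for the attacker.
3) An estimate that moves only at records, and only on a randomly shifted countable set, cannot come to rest at a subgame value.

This paper makes the following contributions.

- Under a connectivity condition (Assumption IV.1), we describe the algorithm's behavior whenever $\rho^t$ converges to a wrong number outside a finite set. We also show that the update in [1] can have such a limit.
- Under the same condition, we give a one-line update with which greedy self-play learns the value and the Stackelberg policies. It works for every initial table and all Robbins–Monro step sizes. With step sizes $m^{-\omega}$, $1/2<\omega<1$, the payoff rate actually earned also converges to the value.
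- We prove that every update that learns the value in this class of games has an unbounded table in some of them.

Section II reviews earlier work, and Section III collects background. Section IV states the game and the learning rule. Section V defines the equilibrium and its certificates. Section VI contains the algorithm and the main theorems. Section VII shows why the ingredients of the update are needed, and Section VIII concludes.

## II. Related Work

Minimax Q-learning was introduced in [2] and adapted to leaders and followers in [3]. Its convergence theory for discounted games assumes that every entry is updated infinitely often [4]. The relative-value-iteration analyses of average-reward Q-learning for one player assume, in addition, that all entries are updated comparably often [5], [6]. Mean-payoff games are treated as a stochastic fixed-point problem in [7]. The update of $\rho^t$ in [1] comes from Gosavi [8], whose convergence proof was shown to be incorrect by Wan and Sutton [9].

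Algorithms that gather their own data in zero-sum games use an optimistic model [10], confidence sets [11], or upper and lower tables with bonuses [12]. They come with finite-time guarantees, which we do not obtain. We use none of these devices and assume nothing about how often entries are updated.

The closest ideas concern one decision maker. Greedy Q-learning with optimistic initial values is analyzed in [13]. Gilboa and Schmeidler [14] showed that a greedy bandit player becomes optimal when its aspiration level is usually realistic and occasionally ambitious. Jafarnia-Jahromi et al. [15] proposed placing all the optimism of average-reward Q-learning in the estimated rate. The idea that one scalar can drive exploration belongs to [14] and [15]. To our knowledge, it has not been shown to work for two opposed players sharing a table.

Our proofs use pathwise comparison in the manner of Tsitsiklis [16], and dominions as in Akian, Gaubert, and Hochart [17]. The limiting argument for Lemma VI.6 resembles those used to find easy initial states in stochastic games [18]. The resting points in Lemma VI.5 are akin to self-confirming equilibria [19].

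## III. Preliminaries

### A. The DIFT game

In [1], a state is a node of an information flow graph together with an attack stage. There is also an initial state $s_0$. The attacker moves along an edge or abandons the attack. Where analysis is permitted, the defender simultaneously decides whether to analyze the flow. Detection, abandonment, and completion of the last stage all return the game to $s_0$. We discard states unreachable from $s_0$, and give one dummy action to a player who has no choice.

### B. Standard facts

Write $\operatorname{val}G$ for the value of a matrix game $G$ in which the row player maximizes. The value is continuous and monotone in $G$, and $\operatorname{val}(G+k)=\operatorname{val}G+k$ for constants $k$. If $x$ is maximin and $y$ is minimax, every column in $\operatorname{supp}y$ is a best response to $x$.

We use two facts from [20]. A martingale bounded in $L^2$ converges almost surely. Adapted events occur infinitely often, almost surely, on the set where their conditional probabilities have infinite sum (Lévy's Borel–Cantelli lemma). Unmarked norms are sup-norms.

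## IV. Problem Formulation

### A. States, actions, and transitions

The state set $\mathcal S$ is finite, and the action sets $\mathcal A_D(s)$ and $\mathcal A_A(s)$ are finite and nonempty. An *entry* is a triple $e=(s,d,a)$, and $\mathcal E$ is the set of entries.

Playing $e$ produces a reward $r$ for the defender, a sojourn time $\tau$, and a next state. Given the past, their joint law depends only on $e$. We assume
$$|r|\le r_{\max},\qquad 0<\tau_{\min}\le\tau\le\tau_{\max},$$
and put $R=r_{\max}/\tau_{\min}$. Let $\bar r_e$ and $\bar\tau_e$ be the means, and let $P_e$ be the law of the next state. States in its support are the *successors* of $e$. Define
$$c_e(z)=\bar r_e-z\bar\tau_e,\qquad P_eh=\sum_{s'}P_e(s')h(s').$$

### B. Connectivity

A nonempty set $X\subseteq\mathcal S$ is a *D-dominion* if, at each $s\in X$, the defender has an action that keeps the next state in $X$ against every attacker action. An *A-dominion* is defined with the roles exchanged.

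**Assumption IV.1.** *Every D-dominion contains $s_0$ and meets every A-dominion.*

In a DIFT game, every D-dominion contains $s_0$ because the attacker can abandon. The second requirement then holds in each of the following cases.

- Every analysis has a positive probability of missing the attack. Then $\mathcal S$ is the only D-dominion.
- Every cycle avoiding $s_0$ contains a state where detection is possible. Then every A-dominion contains $s_0$.
- The game is unichain, as assumed in [1]. Disjoint dominions would give a stationary policy pair with two recurrent classes.

### C. Greedy self-play

Start from any fixed table $Q^0\in\mathbb R^{\mathcal E}$. Let $Q^t(s)$ be the matrix at state $s$, and let $U^t(s)=\operatorname{val}Q^t(s)$.

At epoch $t$, in state $s_t$, the defender draws $d_t$ from a maximin policy $x^t$ of $Q^t(s_t)$. Independently, the attacker draws $a_t$ uniformly from its pure best responses to $x^t$. The outcome $(r_t,\tau_t,s_{t+1})$ is observed, and only the entry $e_t=(s_t,d_t,a_t)$ changes:
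$$Q^{t+1}_{e_t}=(1-\alpha_t)Q^t_{e_t}+\alpha_t\big[r_t-\rho^t\tau_t+U^t(s_{t+1})\big].\tag{1}$$
Here $\alpha_t=\gamma(m)$ if this is the $m$th play of $e_t$, where
$$\gamma(m)\in(0,1],\qquad \sum_m\gamma(m)=\infty,\qquad \sum_m\gamma(m)^2<\infty.$$
The number $\rho^t$ may be any function of the history before epoch $t$ and of independent randomization.

This is Algorithm VI.1 of [1] with the update of $\rho^t$ left open. We have fixed two conventions: the attacker's ties are broken uniformly, and each matrix game is solved at the moment of acting. The choice $\gamma(m)=1/m$ made in [1] is allowed.

## V. Solution Concept

### A. Stackelberg policies

For stationary policies $x$ and $y$, with the game started at $s_0$, define
$$J(x,y)=\lim_{T\to\infty}\frac{\mathbb E\sum_{t<T}r_t}{\mathbb E\sum_{t<T}\tau_t},\qquad v=\sup_x\min_{y\text{ pure}}J(x,y).$$
A *Stackelberg policy* is an $x$ that attains the supremum. Together with a best response, it forms a Stackelberg equilibrium.

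### B. Certificates

**Definition V.1.** *A D-certificate for $z$ consists of a nonempty set $X\subseteq\mathcal S$, a stationary defender policy $x$, and a vector $h\in\mathbb R^X$ with the following property. For every $s\in X$ and $a\in\mathcal A_A(s)$, the entries $(s,d,a)$ with $x(s,d)>0$ have all their successors in $X$, and*
$$h(s)\le\sum_d x(s,d)\big[c_{sda}(z)+P_{sda}h\big].\tag{2}$$
*An A-certificate is defined by exchanging the players and reversing the inequality.*

**Lemma V.2.** *Let Assumption IV.1 hold. If $(X,x,h)$ is a D-certificate for $z$, then $J(x,y)\ge z$ for every stationary $y$, and hence $z\le v$. If there is an A-certificate for $z$, then $v\le z$.*

*Proof.* The set $X$ is a D-dominion, so it contains $s_0$, and play under $x$ stays in it. Summing (2) along the play gives $\mathbb E\sum_{t<T}(r_t-z\tau_t)\ge-2\|h\|$. Thus $J(x,y)\ge z$.

Now let $(Y,y,h)$ be an A-certificate, and fix any $x$. For $s\in Y$, averaging the certificate inequalities against $x(s,\cdot)$ yields an action $a(s)\in\operatorname{supp}y(s,\cdot)$ with
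$$h(s)\ge\sum_dx(s,d)\big[c_{s\,d\,a(s)}(z)+P_{s\,d\,a(s)}h\big].$$
For $s\notin Y$, the states reachable from $s$ under $x$ and arbitrary attacker actions form a D-dominion, which meets $Y$. Let $a(s)$ be the first attacker action on a shortest such path to $Y$.

Under $(x,a)$, play enters $Y$ in finite expected time and remains there. Hence $\mathbb E\sum_{t<T}(r_t-z\tau_t)$ is bounded above, and $J(x,a)\le z$. □

### C. Subgame values

A *subgame* is a nonempty set $X$ of states, with nonempty subsets of both action sets at each $s\in X$, such that all retained entries have their successors in $X$.

**Definition V.3.** *Let $\mathcal V$ be the set of numbers $z$ for which some subgame admits $h\in\mathbb R^X$ with*
$$h(s)=\operatorname{val}\big[c_{sda}(z)+P_{sda}h\big]_{d,a\text{ retained}}\qquad(s\in X).\tag{3}$$

Each subgame contributes at most one number. Indeed, suppose $z<z'$ have solutions $h$ and $h'$. Subtracting the equations gives $\min(h-h')\ge(z'-z)\tau_{\min}+\min(h-h')$, which is impossible. Thus $\mathcal V$ is finite. Evaluating (3) at a maximum and a minimum of $h$ shows that $\mathcal V\subseteq[-R,R]$.

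## VI. An Algorithm to Learn Stackelberg Policies

We first describe the effect of a wrong estimate, and then use that effect to build the update. Define
$$\overline U^t(s)=\max_{i\le t}U^i(s),\qquad M_t=\max_s\overline U^t(s).$$
The *record policy* $\hat x^t$ assigns to each state $s$ a maximin policy of $Q^i(s)$, where $i\le t$ is an epoch at which $\overline U^t(s)$ is attained. Different states may use different epochs.

**Theorem VI.1.** *Let Assumption IV.1 hold, and run greedy self-play with any update of $\rho^t$. Almost surely, if $\rho^t\to z\notin\mathcal V$, the following statements hold.*

1) *If $z<v$, the table is bounded below. There is a D-dominion at each state of which $U^t(s)\to+\infty$ and every attacker action is played infinitely often. Every limit point of $\hat x^t$ guarantees at least $z$.*
2) *If $z>v$, the table is bounded above. There is an A-dominion at each state of which $U^t(s)\to-\infty$ and every defender action is played infinitely often.*

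The proof is in the Appendix. In words, the player for whom $z$ is too ambitious does the exploring.

The theorem applies to the update of [1], which is
$$\rho^{t+1}=(1-\gamma_2(t))\rho^t+\gamma_2(t)\frac{T(t)\rho^t+r_t}{T(t+1)},\qquad T(t)=\sum_{i<t}\tau_i.\tag{4}$$

**Proposition VI.2.** *Suppose $\gamma_2(t)\in[0,1)$ and $\sum_t\gamma_2(t)^2<\infty$. Then (4) converges on every sample path. If $|\rho^0|$ is sufficiently large, its limit lies outside $[-R,R]$ on every sample path.*

*Proof.* Equation (4) reads $\rho^{t+1}=(1-\lambda_t)\rho^t+\lambda_t r_t/\tau_t$, where
$$\lambda_t=\frac{\gamma_2(t)\tau_t}{T(t+1)}\le\bar\lambda_t:=\gamma_2(t)\min\Big\{1,\frac{\tau_{\max}}{\tau_{\min}(t+1)}\Big\}.$$
Thus $\rho^t$ is bounded. By Cauchy–Schwarz, $\sum_t\bar\lambda_t<\infty$, so $\rho^t$ converges. Moreover $\pi=\prod_t(1-\bar\lambda_t)>0$, and the limit has absolute value at least $\pi|\rho^0|-R$. □

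For such $\rho^0$, Theorem VI.1 shows that the table diverges. The boundedness on which the convergence theorem of [1] rests therefore fails in general.

We replace (4) as follows. Draw $\theta$ uniformly from $[0,1]$ before play begins, and set
$$H_t=\Big\lceil\max\big\{1,\max_{i\le t,\,e}Q^i_e\big\}\Big\rceil,\qquad L_t=\Big\lceil\max\big\{1,\max_{i\le t,\,e}(-Q^i_e)\big\}\Big\rceil,$$
$$\boxed{\ \rho^t=\theta+\log\frac{H_t}{L_t}.\ }\tag{5}$$

---

**Algorithm VI.1** Greedy self-play with the record update

**Input:** State and action sets, initial table $Q^0$, step sizes $\gamma$
**Output at epoch $t$:** Estimate $\rho^t$ and record policy $\hat x^t$

1. Draw $\theta$, and initialize the records from $Q^0$.
2. For $t=0,1,\dots$:
   - Compute $\rho^t$ from (5).
   - Draw $d_t$ from a maximin policy $x^t$ of $Q^t(s_t)$.
   - Draw $a_t$ uniformly from the pure best responses to $x^t$.
   - Observe $(r_t,\tau_t,s_{t+1})$, apply (1), and update $H$ and $L$.
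   - If $U^{t+1}(s_t)>\overline U^t(s_t)$, store the new record and a maximin policy of $Q^{t+1}(s_t)$.

---

**Theorem VI.3.** *Under Assumption IV.1, Algorithm VI.1 has the following properties almost surely.*

1) *$\rho^t\to v$.*
2) *Every limit point of $\hat x^t$ is a Stackelberg policy. If $\mathcal S$ is the only D-dominion, or the game is unichain, then also $\min_{y\text{ pure}}J(\hat x^t,y)\to v$.*
3) *If $\gamma(m)=m^{-\omega}$ with $1/2<\omega<1$, then $\sum_{i<t}r_i\big/\sum_{i<t}\tau_i\to v$.*

The proof uses three lemmas, none of which needs Assumption IV.1. Let $\mathcal E_\infty$ and $\mathcal S_\infty$ be the entries and states that occur infinitely often. With $\delta_s$ denoting the unit vector at $s$, define the noise
$$\zeta_t=\big(r_t-\bar r_{e_t},\ \tau_t-\bar\tau_{e_t},\ \delta_{s_{t+1}}-P_{e_t}\big).$$
By the facts in Section III-B, the following properties hold almost surely.

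- **(P1)** For every $e$, the series $\sum_t\alpha_t\zeta_t\mathbf 1\{e_t=e\}$ converges.
- **(P2)** An entry belongs to $\mathcal E_\infty$ if its conditional probabilities of being played have infinite sum.
- **(P3)** Each $s_{t+1}$ is a successor of $e_t$. Every successor of an entry in $\mathcal E_\infty$ belongs to $\mathcal S_\infty$.

Fix a sample path with these properties. Quantities chosen below may depend on this path.

**Lemma VI.4 (Comparison).** *There are numbers $\eta(p)\to0$ with the following property. Fix $e$, epochs $p\le t$, numbers $z,K$, and $h\in\mathbb R^{\mathcal S}$. Let $b=\prod(1-\alpha_i)$, taken over the plays of $e$ in $[p,t)$. If $\rho^i\ge z$ and $U^i(s_{i+1})\le K+h(s_{i+1})$ at all these plays, then*
$$Q^t_e\le bQ^p_e+(1-b)\big[K+c_e(z)+P_eh\big]+\eta(p)(1+|z|+\|h\|).\tag{6}$$
*In particular, if $\rho^t\to z$, $e\in\mathcal E_\infty$, and $\limsup_tU^t\le h$ on the successors of $e$, then $\limsup_tQ^t_e\le c_e(z)+P_eh$. The corresponding lower bounds also hold.*

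**Lemma VI.5 (Bounded tables).** *If $\rho^t\to z$ and the table is bounded, then $z\in\mathcal V$.*

**Lemma VI.6 (Records).** *Suppose $\rho^t$ is bounded.*

(a) *Let $p_n\le q_n$ be epochs with $p_n\to\infty$ and $M_{q_n}-M_{p_n}\to\infty$. Suppose $\rho^t\ge z_n$ on $[p_n,q_n)$, where $z_n\to z$. Then every limit point $x$ of $\hat x^{q_n}$ is part of a D-certificate $(X,x,h)$ for $z$. Moreover, every entry $(s,d,a)$ with $s\in X$ and $x(s,d)>0$ belongs to $\mathcal E_\infty$.*

(b) *If $\rho^t\to z$ and $M_t\to\infty$, the same conclusions hold for every limit point of $\hat x^t$.*

*The symmetric statements hold for record lows and A-certificates.*

These lemmas are proved in the Appendix. We need one further observation. Each entry of the table is a convex combination of its initial value and earlier targets in (1). Therefore, when $\rho^t$ is bounded, there is a constant $C$ such that
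$$Q^t_e\le M_t+C\qquad\text{for all }t\text{ and }e.\tag{7}$$

*Proof of Theorem VI.3.*

*Step 1: the estimate is bounded.* The estimate increases only when $H_t$ does. Since $Q^t\le H_t$ and $U^t\le H_t$, an increase of $H_t$ requires $r_t-\rho^t\tau_t>0$, and hence $\rho^t<R$. Also,
$$H_{t+1}\le H_t+1+r_{\max}+|\rho^t|\tau_{\max}.\tag{8}$$
Since $H_t\ge1$, it follows that
$$\rho^{t+1}\le\rho^t+\log\big(2+r_{\max}+|\rho^t|\tau_{\max}\big).$$
The right side is bounded above on $\rho^t<R$. This and the symmetric argument bound $|\rho^t|$ by a deterministic constant. By (8), $H_t$ has bounded increments. By (7), $H_t-M_t$ is bounded.

*Step 2: both records diverge.* Suppose $H_t$ and $L_t$ are both bounded. They are nondecreasing integers, so they are eventually constant. Then $\rho^t$ eventually equals $\theta+\log q$ for some positive rational $q$, and the table is bounded. Lemma VI.5 gives $\theta+\log q\in\mathcal V$.

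This confines $\theta$ to a fixed countable set, an event of probability zero. Thus at least one record diverges. Since their ratio is bounded above and below by Step 1, both do.

*Step 3: the estimate converges.* Suppose $\rho^{q_n}\ge v+2\varepsilon$ for some $\varepsilon>0$ and $q_n\to\infty$. Let $p_n$ be the first epoch with $H_{p_n}\ge \exp(-\varepsilon)H_{q_n}$. Then $p_n\to\infty$. Because $H_t$ has bounded increments,
$$H_{q_n}-H_{p_n}\ge(1-\exp(-\varepsilon))H_{q_n}-O(1)\to\infty,$$
and so $M_{q_n}-M_{p_n}\to\infty$. Both records are nondecreasing, so for $p_n\le t\le q_n$,
$$\rho^t\ge\theta+\log\frac{\exp(-\varepsilon)H_{q_n}}{L_{q_n}}\ge v+\varepsilon.$$
Lemma VI.6(a) now gives a D-certificate for $v+\varepsilon$, contradicting Lemma V.2. Hence $\limsup_t\rho^t\le v$. The same argument with record lows gives $\liminf_t\rho^t\ge v$. This proves 1).

*Step 4: the record policies.* By Lemma VI.6(b), each limit point $x$ of $\hat x^t$ is part of a D-certificate $(X,x,h)$ for $v$. By Lemma V.2, $x$ is a Stackelberg policy.

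If $\mathcal S$ is the only D-dominion, then $X=\mathcal S$. Along a subsequence with $\hat x^t\to x$, the triple $(\mathcal S,\hat x^t,h)$ is then a D-certificate for $v-o(1)$. If the game is unichain, stationary distributions are unique, so $J(\cdot,y)$ is continuous for each pure $y$. In either case the guarantees converge to $v$ along every convergent subsequence. This proves 2).

Part 3) is proved in the Appendix. □

**Remark VI.7.** Part 1) uses Assumption IV.1 only to exclude D-certificates above $v$ and A-certificates below $v$. A certificate for $z$ guarantees $z$ from its own states against every opposing strategy. Part 1) therefore holds in every game of Section IV-A whose zero-sum value is the same from all initial states.

## VII. Examples

All games in this section have one state and unit sojourn times, so they satisfy Assumption IV.1.

### A. An accurate estimate can stop learning

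Take the reward matrix and table
$$r=\begin{pmatrix}3&0\\1&2\end{pmatrix},\qquad Q=\begin{pmatrix}-5&-5\\0&1\end{pmatrix}.$$
Here $v=3/2$ and $\mathcal V=\{0,1,3/2,2,3\}$. Greedy play selects row 2 and column 1 and earns 1. If $\rho^t=1$, the estimate agrees with every observation and the table never changes.

Now hold $\rho^t$ at any $z\in(1,3/2)$. By Theorem VI.1, every limit point of the record policy guarantees $z$. This is more than either pure row guarantees.

### B. The offset and the rounding are needed

Give the attacker one action, and give the defender two actions with rewards 0 and 1. Then $v=1$.

If the random offset is replaced by $\theta=0$, the table $Q^0=(0,-1)$ gives $\rho^t=0$ forever.

Next keep the random offset, remove the ceilings from (5), and take $Q^0=(0,-3)$. Put $H^*=3\exp(-\theta)>1$. While $H_t\le H^*$, we have $\rho^t=\log(H_t/H^*)\le0$. The first entry then does not decrease, and its new value is at most
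$$H_t+\log(H^*/H_t)\le H^*.$$
By induction, the second action is never played and $\rho^t\le0$ for all $t$.

### C. Unbounded tables are unavoidable

Define games $G_-$ and $G_+$ in which the attacker has one action and the defender has two. Action 1 pays 0. Action 2 pays $\pm1$, with mean $-1/2$ in $G_-$ and $1/2$ in $G_+$. The values are $0$ and $1/2$.

**Proposition VII.1.** *Suppose an update makes $\rho^t$ converge almost surely to the value under greedy self-play in both games. Then in $G_-$, almost surely, action 2 is played infinitely often and $\liminf_tU^t=-\infty$.*

*Proof.* Let $B_n$ be the event that action 2 is played at most $n$ times and $\rho^t\to0$. Generate the successive rewards of action 2 in advance. Then $B_n$ is determined by the first $n$ of them and the algorithm's independent randomization. Comparing likelihoods gives
$$\mathbb P_-(B_n)\le3^n\,\mathbb P_+(B_n)=0.$$
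So action 2 is played infinitely often in $G_-$.

Whenever it is played, its entry equals $U^t$, and (1) adds $\alpha_t(r_t-\rho^t)$ to that entry. The mean reward is $-1/2$ and $\rho^t\to0$. By (P1) and $\sum_m\gamma(m)=\infty$, the entry tends to $-\infty$. □

Thus the policies actually played cannot in general converge to optimal ones. This is why Algorithm VI.1 outputs the record policy.

## VIII. Conclusions

Under a connectivity condition that allows cyclic information flow graphs, greedy Stackelberg Q-learning needs no separate exploration mechanism. Setting its rate estimate from the table's two records makes the estimate converge to the value, and the policies stored at record highs approach the Stackelberg policies. The unbounded growth of the table is what produces this learning, and it cannot be avoided in general. We have proved no convergence rate, and the main theorems concern self-play. It remains open whether a scalar update can give polynomial sample complexity in games.

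## Appendix

**Proof of Lemma VI.4.** Unrolling (1) over the plays of $e$ in $[p,t)$ gives
$$Q^t_e=bQ^p_e+\sum_iw_i\big[r_i-\rho^i\tau_i+U^i(s_{i+1})\big].$$
Here $w_i=\alpha_i\prod_{j>i}(1-\alpha_j)$, with the product over the later plays of $e$ in the interval, and $\sum_iw_i=1-b$. Each bracket is at most
$$K+c_e(z)+P_eh+\langle(1,-z,h),\zeta_i\rangle.$$
The ratios $w_i/\alpha_i$ are nondecreasing and lie in $[0,1]$. Summation by parts therefore bounds $\|\sum_iw_i\zeta_i\|_1$ by
$$\eta(p)=\max_e\sup_{p\le j\le k}\Big\|\sum_{j\le i<k}\alpha_i\zeta_i\mathbf 1\{e_i=e\}\Big\|_1,$$
which tends to zero by (P1). This proves (6).

For the limiting statement, apply (6) for large $p$ with $z-\varepsilon$ in place of $z$ and with $K=\varepsilon$. Let $t\to\infty$, so that $b\to0$. Then let $p\to\infty$ and $\varepsilon\to0$. The lower bounds are proved in the same way. □

**Proof of Lemma VI.5.** Let $Q^+$ and $Q^-$ be the entrywise limit superior and limit inferior of the table, and put $u^\pm(s)=\operatorname{val}Q^\pm(s)$. Then $u^-\le\liminf_tU^t$ and $\limsup_tU^t\le u^+$. By Lemma VI.4,
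$$Q^+_e\le c_e(z)+P_eu^+,\qquad Q^-_e\ge c_e(z)+P_eu^-\qquad(e\in\mathcal E_\infty).\tag{9}$$
Let $\Delta=\max_e(Q^+_e-Q^-_e)$. Then $u^+-u^-\le\Delta$.

*Case $\Delta>0$.* Call $e$ tight if $Q^+_e-Q^-_e=\Delta$, and let
$$X=\{s:u^+(s)-u^-(s)=\Delta\}.$$
A tight entry belongs to $\mathcal E_\infty$, so (9) gives $\Delta\le P_e(u^+-u^-)\le\Delta$. Hence its successors lie in $X$, and both inequalities in (9) are equalities. In particular, $X$ is nonempty.

For $s\in X$, choose $x$ maximin for $Q^+(s)$ and $y$ minimax for $Q^-(s)$. Then
$$\Delta=u^+(s)-u^-(s)\le x^\top\big(Q^+(s)-Q^-(s)\big)y.$$
Thus every entry of $\operatorname{supp}x\times\operatorname{supp}y$ is tight. On this submatrix of $Q^+(s)$, the policy $x$ secures at least $u^+(s)$, and $y$ concedes at most $u^-(s)+\Delta=u^+(s)$. These submatrices form a subgame satisfying (3) with $h=u^+$.

*Case $\Delta=0$.* The table converges to $Q^+$, and (9) holds with equality. For each $t$, choose a minimax policy $y^t$ of $Q^t(s_t)$. For $s\in\mathcal S_\infty$, take a limit point $(x,y)$ of $(x^t,y^t)$ along the visits to $s$. It is a saddle point of $Q^+(s)$.

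Suppose $x(d)y(a)>0$. At infinitely many visits to $s$, we have $x^t(d)\ge x(d)/2$ and $y^t(a)>0$. At those visits $a$ is a best response to $x^t$, so $(s,d,a)$ has conditional probability at least $x(d)/(2|\mathcal A_A(s)|)$. By (P2) it belongs to $\mathcal E_\infty$, and by (P3) its successors lie in $\mathcal S_\infty$. The supports of these saddle points therefore form a subgame on $\mathcal S_\infty$ satisfying (3) with $h=u^+$. □

**Proof of Lemma VI.6.** (a) Put $h_n=\overline U^{q_n}-M_{q_n}$, so that $\max_sh_n(s)=0$. Pass to a subsequence along which
$$x_n:=\hat x^{q_n}\to x,\qquad h_n\to h\in[-\infty,0]^{\mathcal S}.$$
The set $X=\{s:h(s)>-\infty\}$ is nonempty.

Fix $N>0$ and let $h_n^N=\max\{h_n,-N\}$. Up to epoch $q_n$ we have $U^i\le M_{q_n}+h_n^N$. By (7) and $M_{q_n}-M_{p_n}\to\infty$, for large $n$ and every $e$,
$$Q_e^{p_n}\le M_{q_n}+c_e(z_n)+P_eh_n^N.$$
Since $\|h_n^N\|\le N$, inequality (6) gives
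$$Q^t_e-M_{q_n}\le c_e(z)+P_eh_n^N+o(1),\tag{10}$$
uniformly in $e$ and $t\in[p_n,q_n]$.

Let $s\in X$, and let $i_n$ be the record epoch defining $x_n(s,\cdot)$. For large $n$ we have $i_n\ge p_n$, since otherwise $h_n(s)\le M_{p_n}-M_{q_n}$. The maximin property gives, for every $a$,
$$h_n(s)\le\sum_dx_n(s,d)\big(Q^{i_n}_{sda}-M_{q_n}\big).\tag{11}$$
Combining (10) and (11) and letting $n\to\infty$ yields
$$h(s)\le\sum_dx(s,d)\big[c_{sda}(z)+P_{sda}\max\{h,-N\}\big].$$
Now let $N\to\infty$. If an entry with $x(s,d)>0$ had a successor outside $X$, the right side would tend to $-\infty$. So no such entry exists, and (2) follows.

Finally, suppose $x(s,d)>0$ and $(s,d,a)\notin\mathcal E_\infty$. This entry is eventually constant while $M_{q_n}\to\infty$, so its term in (11) tends to $-\infty$. The other terms are bounded above by (7). This contradicts $s\in X$.

(b) Given $q_n\to\infty$, let $p_n$ be the last epoch with $M_{p_n}\le M_{q_n}/2$. For large $n$ this epoch exists and precedes $q_n$, and $p_n\to\infty$. Apply (a) with $z_n=\inf_{t\ge p_n}\rho^t$.

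The proof does not use how actions are selected, so it applies equally with the players exchanged. □

**Proof of Theorem VI.1.** Let $z<v$. If the table were unbounded below, the lower counterpart of (7) would force the record lows of $U^t$ to diverge. Lemma VI.6(b) would then give an A-certificate for $z$, contradicting Lemma V.2. So the table is bounded below.

By Lemma VI.5 it is unbounded above, and (7) gives $M_t\to\infty$. By Lemma VI.6(b), every limit point $x$ of $\hat x^t$ is part of a D-certificate $(X,x,h)$ for $z$. Moreover, all entries $(s,d,a)$ with $s\in X$ and $x(s,d)>0$ belong to $\mathcal E_\infty$. In view of Lemma V.2, it remains to show that $U^t\to\infty$ on $X$.

Suppose not. Put $u=\liminf_tU^t$ and $k=\min_X(u-h)$, which is finite. Define
$$g=\min\{u,h+k+1\},\qquad X_0=\{s\in X:g(s)=h(s)+k\}.$$
Then $X_0$ is nonempty, $g\ge h+k$ on $X$, and $g=u$ on $X_0$.

Fix $s\in X_0$. Let $G$ be the matrix $[c_{sda}(z)+P_{sda}g]$ with rows in $\operatorname{supp}x(s,\cdot)$ and all columns. By Lemma VI.4, $\liminf_tQ^t_{sda}\ge G_{da}$. Deleting rows cannot increase the value, so $g(s)=u(s)\ge\operatorname{val}G$. For a minimax policy $y$ of $G$, inequality (2) gives
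$$g(s)\ge\sum_{d,a}x(s,d)y(a)G_{da}\ge k+\sum_{d,a}x(s,d)y(a)\big[c_{sda}(z)+P_{sda}h\big]\ge g(s).$$
Equality holds throughout. Hence every entry in $\operatorname{supp}x(s,\cdot)\times\operatorname{supp}y$ has all its successors in $X_0$. On this submatrix, $x$ secures at least $g(s)$ and $y$ concedes at most $g(s)$. We obtain a subgame on $X_0$ satisfying (3), contrary to $z\notin\mathcal V$.

The case $z>v$ is symmetric. □

**Proof of Theorem VI.3, part 3).** Write $c_e=c_e(v)$.

*An approximate optimality inequality.* We claim that for each $\varepsilon>0$ there is $h\in\mathbb R^{\mathcal S}$ with
$$\operatorname{val}[c_{sda}+P_{sda}h]\le h(s)+\varepsilon\qquad(s\in\mathcal S).\tag{12}$$
For $\beta\in(0,1)$, the contraction principle gives a solution of $V_\beta(s)=\operatorname{val}[c_{sda}+\beta P_{sda}V_\beta]$, and $(1-\beta)\|V_\beta\|\le\|c\|$.

Suppose $(1-\beta_n)\max V_{\beta_n}\to\lambda>0$ along some $\beta_n\to1$. Put $h_n=\beta_n(V_{\beta_n}-\max V_{\beta_n})$, and choose maximin policies $x_n$ in these equations. For all $s$ and $a$,
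$$h_n(s)+(1-\beta_n)V_{\beta_n}(s)\le\sum_dx_n(s,d)\big[c_{sda}+P_{sda}h_n\big].$$
Pass to limits as in Lemma VI.6. At states where the limit of $h_n$ is finite, the second term on the left tends to $\lambda$. We obtain a D-certificate for $v+\lambda/\tau_{\max}$, contradicting Lemma V.2. Thus $(1-\beta)\max V_\beta\le\varepsilon$ for $\beta$ near 1, and $h=\beta V_\beta$ satisfies (12).

*Growth of the table.* Let $A_t=\sum_{i<t}\alpha_i$, which is at most $|\mathcal E|t^{1-\omega}/(1-\omega)$. With $h$ from (12), define
$$D_t=\max_e\big(Q^t_e-c_e-P_eh\big).$$
Then $U^t\le h+D_t+\varepsilon$.

Divide time into consecutive blocks $[p,q]$ with $1\le A_q-A_p\le2$. In late blocks every step size is at most $1/2$, so the factor $b$ in (6) is at least $\exp(-4)$. Let $\overline D$ be the maximum of $D_t$ on the block. Apply (6) at an epoch and entry attaining it, with $K=\overline D+\varepsilon$ and $z=\inf_{i\ge p}\rho^i$. Since $\rho^t\to v$, this gives
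$$b(\overline D-D_p)\le\varepsilon+o(1).$$
Summing over blocks yields $\limsup_tD_t/A_t\le \exp(4)\,\varepsilon$. Since $\varepsilon$ is arbitrary and the lower bound is symmetric,
$$B_t:=\max_{i\le t}\|Q^i\|=o(t^{1-\omega}).\tag{13}$$

*The earned payoff.* Rearranging (1) gives
$$\begin{aligned}r_i-\rho^i\tau_i={}&\frac{Q^{i+1}_{e_i}-Q^i_{e_i}}{\alpha_i}+\big[Q^i_{e_i}-U^i(s_i)\big]\\&+\big[U^i(s_i)-U^{i+1}(s_{i+1})\big]+\big[U^{i+1}(s_{i+1})-U^i(s_{i+1})\big].\end{aligned}$$
We show that each of the four terms sums to $o(t)$ over $i<t$.

1) Summation by parts, separately for each entry, bounds the first sum in absolute value by $2|\mathcal E|t^\omega B_t$. This is $o(t)$ by (13).
2) The second term has conditional mean zero, because $a_i$ is a best response to the maximin policy $x^i$. The deterministic bound on $\rho^i$ gives $\|Q^i\|\le\|Q^0\|+CA_i$, so this term is deterministically $O(i^{1-\omega})$. Divided by $i+1$, the terms are the increments of a martingale bounded in $L^2$, since $2\omega>1$. Kronecker's lemma gives a sum of $o(t)$ almost surely.
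3) The third term telescopes to $O(B_t)$.
4) The fourth term is at most $\alpha_i(C+2B_t)$ in absolute value. Its sum is $O(t^{2-2\omega})=o(t)$.

Therefore $\sum_{i<t}(r_i-\rho^i\tau_i)=o(t)$. Since $\rho^i\to v$ and $\tau_{\min}\le\tau_i\le\tau_{\max}$, the earned payoff rate converges to $v$. □
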